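# Robust vertex centdian location beyond trees: a complexity trichotomy for interval edge lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minmax regret vertex centdian problem with known vertex weights and interval edge lengths. For every fixed strict convex combination of the center and median objectives, we determine its complexity on every minor-closed class of networks. Three families of graphs decide the answer: fans, chains of triangles, and necklaces (chains closed by an edge). If the class omits a fan and a chain, the problem is polynomially solvable. If it contains all chains but omits a fan and a necklace, the problem is NP-hard and has a fully polynomial approximation scheme. In every other class the problem is NP-hard, and its optimal value cannot be approximated within any factor unless P = NP. The robust median problem is polynomial in the first two cases and has the same hardness in the third. The robust center problem is also polynomial in the first two cases. In particular, on cactus networks the robust center and median are polynomial, while the robust centdian is NP-hard.

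**Keywords** Minmax regret · Centdian location problem · Interval edge lengths · Cactus networks · Graph minors · Approximation scheme

## 1 Introduction

A median of a network minimizes the total weighted distance to the clients, and a center minimizes the largest weighted distance (Hakimi, 1964). The centdian of Halpern (1976, 1978) minimizes a convex combination of the two. When the data are known only to lie in intervals, a standard approach is to minimize the maximum regret (Kouvelis & Yu, 1997).

Uncertain weights are well understood for one facility. The minmax regret center and median are then polynomial on all networks (Averbakh & Berman, 1997, 2000b; Yu et al., 2008). Conde (2008) treated the doubly weighted centdian on trees, and Puerto et al. (2009) treated ordered medians.

Uncertain lengths are harder, because shortest routes change with the scenario. On trees, where routes are unique, polynomial algorithms are known for the median (Chen & Lin, 1998) and the center (Averbakh & Berman, 2000a; Burkard & Dollani, 2002). On general networks both problems are strongly NP-hard (Averbakh, 2003).

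Seyyedi Ghomi and Baroughi (2024) introduced the vertex centdian problem with interval lengths. They proposed an $O(n^3\log n)$ algorithm for trees under an ordering assumption on the weights. They also remark, without proof, that the center and median problems remain polynomial on cycles and cacti. We know of no earlier work that locates the boundary between trees and general networks for any of the three objectives.

This leaves two questions. On which networks can uncertain lengths be handled? Is the robust centdian tractable whenever the robust center and median are? We answer the first question for the centdian and the median on all minor-closed classes, and the answer to the second is negative unless P = NP. The table summarizes the results for vertex location with known weights.

| Minor-closed class | Examples | Center | Median | Centdian |
|---|---|---|---|---|
| (a) omits a fan and a chain | trees, bounded cyclomatic number, bounded treedepth | polynomial | polynomial | polynomial |
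| (b) contains all chains, omits a fan and a necklace | cacti | polynomial | polynomial | NP-hard, has an FPTAS |
| (c) contains all fans or all necklaces | outerplanar, series-parallel, planar | not classified here | NP-hard, value inapproximable | NP-hard, value inapproximable |

The degrees of our polynomials depend on the class and are large. The algorithms are not meant to compete with specialized ones on trees.

Section 2 defines the problem and states the theorem. Section 3 describes worst case scenarios. Section 4 gives the algorithms, Sect. 5 the hardness proofs, and Sect. 6 concludes.

## 2 Problem statement

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. Each vertex $v$ has a rational weight $w_v\ge0$, and each edge $e$ has a rational interval $[l^-(e),l^+(e)]$ with $l^-(e)\geq 0$. Put $W=\sum_v w_v$ and $\Omega=\sum_e l^+(e)$. We assume $W\Omega>0$, since otherwise the problem is trivial.

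A scenario $s$ selects a length $l^s(e)$ from each interval. Its shortest path distance is $d^s$, or $d$ when $s$ is understood. We write $d^-$ and $d^+$ for the distances when all lengths are at their lower and upper bounds, respectively.

Fix a rational $\lambda\in[0,1]$, put $\mu=1-\lambda$, and define

$$f_c(x,s)=\max_v w_vd^s(x,v),\qquad f_m(x,s)=\sum_v w_vd^s(x,v),\qquad f=\lambda f_c+\mu f_m,$$

$$R(x,y)=\max_s\,[f(x,s)-f(y,s)],\qquad Z(x)=\max_{y\in V}R(x,y),\qquad Z^*=\min_{x\in V}Z(x).$$

The robust problem asks for a vertex attaining $Z^*$. It is the *center* problem if $\lambda=1$, the *median* problem if $\lambda=0$, and the *centdian* problem if $0<\lambda<1$. Up to scaling, the model of Seyyedi Ghomi and Baroughi is $\lambda=1/2$.

An *$\alpha$-approximation algorithm* returns a vertex $x$ and a number $U$ with $Z(x)\le U\le\alpha Z^*$. The number is required because evaluating $Z(x)$ can itself be hard. An FPTAS achieves $\alpha=1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

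For $k\ge2$ we use three graphs.

- The *fan* $F_k$ is a path on $k$ vertices together with one vertex adjacent to all of them.
- The *chain* $T_k$ is a path $c_0,\dots,c_k$ together with vertices $v_1,\dots,v_k$, where $v_j$ is adjacent to $c_{j-1}$ and $c_j$.
- The *necklace* $N_k$ is $T_k$ with the additional edge $c_0c_k$.

Each family is increasing in the minor order, and $T_k$ is a subgraph of $N_k$. Hence every minor-closed class falls under exactly one case of the following theorem.

**Theorem 2.1** *Let $\mathcal G$ be a fixed minor-closed class, and consider networks whose graph belongs to $\mathcal G$.*

*(a) If $\mathcal G$ omits some fan and some chain, the center, median and centdian problems are solvable in polynomial time.*

*(b) If $\mathcal G$ contains all chains but omits some fan and some necklace, the center and median problems are solvable in polynomial time. For every fixed $0<\lambda<1$, the centdian problem is NP-hard and has an FPTAS.*

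*(c) If $\mathcal G$ contains all fans or all necklaces, then for every fixed $0\le\lambda<1$ it is NP-hard to find an optimal vertex and coNP-hard to decide whether $Z^*=0$. Thus, unless P = NP, there is no polynomial $\alpha$-approximation algorithm for any $\alpha$.*

We need some terminology. A *block* is a bridge or a maximal 2-connected subgraph. A *core* is a connected union of one or more blocks. All paths from a vertex $v$ to a given core enter it at the same vertex, the *gate* of $v$. The vertices with gate $u$ induce the *branch* at $u$. Distances within a core or a branch depend only on its own edges.

All paths between two distinct vertices $a$ and $b$ traverse the same sequence of blocks $B_1,\dots,B_m$. Their union is a core, the *corridor* from $a$ to $b$. Put $c_0=a$ and $c_m=b$, and for $0<j<m$ let $c_j$ be the common vertex of $B_j$ and $B_{j+1}$. For $j<m$ let $V_j$ consist of the vertices whose gate in the corridor lies in $B_j-c_j$, and let $V_m$ consist of the remaining vertices.

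The *link* $A_j$ is the subgraph induced by $V_j\cup\{c_j\}$. The links partition $E$. We write $D_j=d(c_{j-1},c_j)$ and $D_j^\pm=d^\pm(c_{j-1},c_j)$.

## 3 Worst case scenarios

### 3.1 Scenarios on a core

Let $x$ and $y$ lie in a core. Let $X$ be a set of core vertices containing $x$, $y$ and every vertex whose degree in the core is not two. The core splits into *threads*: paths, possibly closed, with their ends in $X$ and no inner vertex in $X$.

A thread with consecutive edges $e_1,\dots,e_m$ is *peaked* under a scenario if there are indices $h_1\le h\le h_2$ such that:

- $e_j$ is at its lower bound for $j<h_1$ and for $j>h_2$;
- $e_j$ is at its upper bound for $h_1<j<h_2$, $j\ne h$.

There are $O(m^3)$ such patterns, each with at most three free lengths.

**Lemma 3.1** *Every scenario can be changed so that all edges outside the core are at their lower bounds and all threads are peaked. This can be done so that distances between vertices of $X$ are preserved, no $d(y,v)$ increases, and no $d(x,v)-d(y,v)$ decreases.*

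**Proof** If $v$ has gate $u$, then $d(x,v)-d(y,v)=d(x,u)-d(y,u)$. We may therefore lower all edges outside the core and consider only core vertices.

Take a thread $v_0,\dots,v_m$ of length $L$, and let $\sigma_j$ be the length of its part from $v_0$ to $v_j$. For $u\in X$,

$$d(u,v_j)=\min\{d(u,v_0)+\sigma_j,\ d(u,v_m)+L-\sigma_j\}.\tag{1}$$

For $u=y$ there is an index $h\in\{1,\dots,m\}$ such that the first term is minimal for $j<h$ and the second for $j\ge h$.

Redistribute the total length of $e_1,\dots,e_{h-1}$ by starting from the lower bounds and filling $e_{h-1},e_{h-2},\dots$ in this order. Each $\sigma_j$ with $j<h$ decreases by some $\eta_j\ge0$. Since $L$ is unchanged, so are all distances between vertices of $X$. By (1), $d(y,v_j)$ decreases by $\eta_j$ and $d(x,v_j)$ decreases by at most $\eta_j$. The distances from $x$ and $y$ to other core vertices do not change.

Treat $e_{h+1},\dots,e_m$ symmetrically, and repeat for every thread. □

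### 3.2 Scenarios on a sequence of links

**Lemma 3.2** *For every scenario $s$, vertex $c$ and number $\eta\ge0$, there is a scenario $s'$, with no edge shorter than in $s$, such that*

$$d^{s'}(c,v)=\min\{d^s(c,v)+\eta,\ d^+(c,v)\}\qquad(v\in V).$$

**Proof** Denote the right side by $\pi(v)$. Then $\pi(c)=0$, and $|\pi(u)-\pi(v)|\le l^+(uv)$ for every edge $uv$. Hence

$$l^{s'}(uv)=\max\{l^s(uv),\ |\pi(u)-\pi(v)|\}$$

defines a scenario, and $d^{s'}(c,v)\ge\pi(v)$.

On a shortest path from $c$ to $v$ under $s$, let $z$ be the last vertex with $\pi(z)=d^+(c,z)$. Then $d^{s'}(c,z)\le\pi(z)$. Every later edge $uu'$ of the path satisfies

$$\pi(u')=d^s(c,u)+l^s(uu')+\eta\ge\pi(u)+l^s(uu'),$$

so its new length is $\pi(u')-\pi(u)$. Summing gives $d^{s'}(c,v)\le\pi(v)$. □

**Lemma 3.3** *Consider the links from $a$ to $b$. Every scenario can be changed, preserving $d(a,b)$ and increasing no $d(a,v)$, so that for some $h$ we have $D_j=D_j^-$ for $j<h$ and $D_j=D_j^+$ for $j>h$.*

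**Proof** Let $j$ be the first index with $D_j>D_j^-$ and $j'$ the last with $D_{j'}<D_{j'}^+$. We are done unless both exist and $j<j'$. Let $\eta$ be the smaller of the two gaps.

Move the lengths in $A_j$ continuously toward their lower bounds until $D_j$ has decreased by $\eta$. Then apply Lemma 3.2 to $A_{j'}$ with $c=c_{j'-1}$. This restores $d(a,b)$, and no distance from $a$ exceeds its original value. Either $j$ increases or $j'$ decreases, so the process ends. □

### 3.3 A bound on the worst case scenarios of the centdian problem

A regret can be much smaller than the two objective values that define it, so the input cannot simply be rounded. The next lemma identifies a sum of nonnegative terms that is bounded by the regret. Put

$$\beta_v=d(x,v)+d(x,y)-d(y,v)\ge0 .$$

**Lemma 3.4** *Suppose that $Z(x)>0$. Among the pairs $(y,s)$ with $f(x,s)-f(y,s)=Z(x)$, choose one with the fewest blocks $m$ in the corridor from $x$ to $y$. If $m\ge2$, then under $s$*

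$$\mu\sum_{v\notin V_m}w_v\beta_v\le Z(x).$$

**Proof** Put $c=c_{m-1}$, $a=d(x,c)$ and $b=d(c,y)$. The choice of the pair gives $f(c,s)>f(y,s)$, so $b>0$. Consider

$$b\,d(x,v)+a\,d(y,v)-(a+b)\,d(c,v).$$

For $v\notin V_m$ this equals $b\beta_v$. For $v\in V_m$ it equals $a(b+d(y,v)-d(c,v))\ge0$. Since it is always nonnegative, $bf_c(x,s)+af_c(y,s)\ge(a+b)f_c(c,s)$. Adding the median terms yields

$$bf(x,s)+af(y,s)-(a+b)f(c,s)\ge\mu b\sum_{v\notin V_m}w_v\beta_v .$$

The left side is at most $b(f(x,s)-f(y,s))=bZ(x)$. □

## 4 Algorithms

Throughout this section $\mathcal G$ omits a fan and a necklace, so we are in case (a) or (b).

### 4.1 Shallow networks

Call a graph *$k$-shallow* if each of its paths contains at most $k$ vertices of degree at least three. The next lemma is related to known structure theorems for graphs without a fan minor; see Chudnovsky et al. (2026, statement 9.2). We give a direct proof. It uses the theorem of Dirac (1952) that a 2-connected graph containing a path with $p$ edges contains a cycle with at least $\sqrt p$ edges.

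**Lemma 4.1** *A 2-connected graph with neither $F_k$ nor $N_k$ as a minor is $16k^8$-shallow.*

**Proof** Suppose not. Suppress the vertices of degree two and merge parallel edges. The resulting graph is 2-connected and has a path with $16k^8$ edges. By Dirac's theorem, the original graph has a cycle $C$ containing at least $4k^4$ vertices of degree at least three.

An *ear* is a path joining two vertices of $C$ that has no inner vertex and no edge in $C$. Let $J$ be the graph on the vertices of $C$ of degree at least three, in which two vertices are adjacent if an ear joins them. By 2-connectivity, $J$ has no isolated vertex. If some $u$ had $k$ neighbors in $J$, we could contract the interiors of the corresponding ears into $u$ and obtain $F_k$ from $u$ and $C-u$. So $J$ has at least $2k^4$ edges and maximum degree less than $k$.

Choose an induced matching of $J$ greedily. Each choice excludes at most $2k^2$ edges, so we obtain $k^2$ matching edges. Take one ear for each. These ears are pairwise disjoint, since a common inner vertex would give an edge of $J$ between two matching edges.

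Delete an edge of $C$. The ears span $k^2$ intervals of the remaining path, with all ends distinct. Either $k$ of these intervals share an edge or $k$ of them are pairwise disjoint.

In the first case, contracting the path on one side of the common edge gives an $F_k$ minor. In the second case, each of the $k$ intervals forms a cycle with its ear. Contract each such cycle to a triangle, keeping the two ends of the interval distinct. Together with the rest of $C$, these triangles give an $N_k$ minor. □

From now on, *shallow* means $k$-shallow for a constant $k$ depending only on $\mathcal G$.

**Corollary 4.2** *Every block of a graph in $\mathcal G$ is shallow. In case (a), every corridor is shallow.*

**Proof** The first statement follows from Lemma 4.1. Each 2-connected block $B_j$ of a corridor contains a cycle through $c_{j-1}$ and $c_j$. If $T_k\notin\mathcal G$, a corridor therefore has fewer than $k$ such blocks. A vertex of degree at least three in the corridor either has degree at least three in one of these blocks or is one of their at most $2k$ vertices $c_j$. A path that meets a block meets it in a subpath, so the second statement follows. □

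### 4.2 Value functions

A *piecewise linear function* $g:\mathbb R^p\to\mathbb R\cup\{-\infty\}$ will be given by a list of closed rational polyhedra $\Pi_j$ and rational affine functions $g_j$, with

$$g(\xi)=\max\{g_j(\xi):\xi\in\Pi_j\},\qquad\max\emptyset=-\infty .$$

A constraint is represented by the function that is $0$ where it holds and $-\infty$ elsewhere. The following facts are standard (Edelsbrunner, 1987; Schrijver, 1986).

**Lemma 4.3** *For a bounded number of variables, the following operations take polynomial time:*

1. *forming the maximum or the sum of any number of piecewise linear functions;*
2. *substituting affine functions for the variables;*
3. *forming the constraint $g\ge0$ or $g>-\infty$;*
4. *maximizing over one variable, provided that the result is never $+\infty$.*

**Proof** Maxima, substitutions and constraints are handled piece by piece.

For a sum, take the hyperplanes defining the pieces and the hyperplanes on which two of the affine functions agree. Their arrangement has polynomially many faces. On each relatively open face, every summand is $-\infty$ or is given by one piece, and that piece contains the closure of the face. List the closures of the faces on which all summands are finite, each with the sum of the corresponding affine functions.

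For the last operation, apply one Fourier–Motzkin elimination to the hypograph of each piece. The result is a minimum of polynomially many affine functions on a polyhedron. Split that polyhedron according to which function is least. □

For vertices $x,y,i$, not necessarily distinct, let $\Phi(D,P,Q,t,r)$ be the maximum of $f_m(x,s)-f_m(y,s)$ over the scenarios satisfying

$$d(x,y)=D,\quad d(x,i)\ge P,\quad d(y,i)\le Q,\quad w_v(t+d(y,v))\le r\ \ (v\in V).\tag{2}$$

**Lemma 4.4** *If $x,y,i$ lie in a given shallow core, then $\Phi$ is piecewise linear and computable in polynomial time.*

**Proof** Let $X$ consist of $x,y,i$ and the vertices whose degree in the core is not two. It suffices to consider scenarios of the form given by Lemma 3.1. Number the threads, and regard them as the edges of a multigraph $G_X$ on $X$. If the core is $k$-shallow, every path of $G_X$ has at most $k+5$ vertices.

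Give each $u\in X$ four real variables: $p_u,q_u\in[0,\Omega]$, $h_u\in[0,n]$ and $\pi_u\in[0,|E|]$. Let $v$ be an inner vertex of a thread of length $L$ with ends $u,u'$, at distance $\sigma$ from $u$ along the thread. Put

$$p_v=\min\{p_u+\sigma,\ p_{u'}+L-\sigma\},\qquad q_v=\min\{q_u+\sigma,\ q_{u'}+L-\sigma\}.$$

For $v$ outside the core with gate $u$, put $p_v=p_u+d^-(u,v)$ and $q_v=q_u+d^-(u,v)$. We maximize $\sum_vw_v(p_v-q_v)$ over these variables and all peaked thread lengths, subject to the following conditions.

1. We have $p_x=q_y=0$, $p_y=q_x=D$, $p_i\ge P$ and $q_i\le Q$.
2. For $u\in X\setminus\{y\}$, the value $\pi_u$ is the number of a thread ending at $u$.
3. If thread number $e$ has length $L$ and ends $u,u'$, in either order, then $|p_u-p_{u'}|\le L$. If moreover $u\ne y$, then either $|\pi_u-e|\ge1$, or both $q_u\ge q_{u'}+L$ and $h_u\ge h_{u'}+1$.
4. For every $v\in V$ we have $w_v(t+q_v)\le r$.

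In a feasible solution $p_v\le d(x,v)$ for all $v$. Following the threads $\pi_u$ strictly decreases $h$ and therefore leads to $y$. Hence $q_v\ge d(y,v)$ for all $v$. It follows that (2) holds and that the objective is at most $f_m(x,s)-f_m(y,s)$.

Conversely, take a scenario of the prescribed form that satisfies (2). Let $p,q$ be the true distances, and let $\pi,h$ be the parent edges and depths in a shortest path tree of $G_X$ rooted at $y$. This is feasible and attains $f_m(x,s)-f_m(y,s)$. So the maximum equals $\Phi$.

For each thread, sum its terms and constraints, including those of the branches at its inner vertices. Then maximize over its patterns and their three free lengths. By Lemma 4.3, this gives a piecewise linear function of $(D,P,Q,t,r)$ and the variables at the ends of the thread. Every remaining term or constraint involves these five parameters and the variables of one vertex of $X$.

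Take a depth-first search tree of $G_X$. It has at most $k+5$ levels, and every thread joins a vertex to itself or to an ancestor. Process the tree from the leaves. At $u$, add the function of $u$, the functions of the threads from $u$ to itself or its ancestors, and the functions passed up by its children. Maximize over the four variables of $u$ and pass up the result. The root produces $\Phi$.

Every function has $O(k)$ variables. The work at each level is polynomial in the size of the input and of the functions from the level below. The number of levels is constant, so the total work is polynomial. □

For distinct vertices $a$ and $b$, called the root and the target, define

$$\Lambda(t,r)=\max\{d^s(a,b):\ w_v(t+d^s(a,v))\le r\text{ for all }v\}.$$

**Lemma 4.5** *For networks in $\mathcal G$, the function $\Lambda$ is piecewise linear and computable in polynomial time.*

**Proof** Enumerate the index $h$ of Lemma 3.3. Then $D_h$ is the only variable among the $D_j$. Link $A_j$ must admit a scenario with $d(c_{j-1},c_j)=D_j$ and

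$$w_v\big(t+D_1+\dots+D_{j-1}+d(c_{j-1},v)\big)\le r\qquad(v\in A_j).$$

Lemma 4.4, applied to $A_j$ with core $B_j$, expresses this as a constraint on $(t,r,D_h)$. Add these constraints to $\sum_jD_j$, and maximize over $D_h$ and $h$. □

We apply $\Lambda$ to branches, rooted at their gates. When the target is the gate itself, we read $\Lambda$ as $0$ and leave the branch unchanged.

Let $\Phi^*(D,P,t,r)$ be defined like $\Phi$, without the condition $d(y,i)\le Q$.

**Lemma 4.6** *If $G\in\mathcal G$ and the corridor from $x$ to $y$ is shallow, then for every $i\in V$ the function $\Phi^*$ is piecewise linear and computable in polynomial time.*

**Proof** Let $i'$ be the gate of $i$ in the corridor. Take $\Phi$ for $(x,y,i')$, and $\Lambda$ for the branch at $i'$ with target $i$. Then

$$\Phi^*(D,P,t,r)=\max_{P',Q}\{\Phi(D,P',Q,t,r):\ P'+\Lambda(t+Q,r)\ge P\}.$$

For one inequality, take $P'=d(x,i')$ and $Q=d(y,i')$. For the other, take a scenario attaining $\Phi$ and replace its lengths on the branch by lengths attaining $\Lambda$. This changes no difference $d(x,v)-d(y,v)$ and satisfies all the required conditions. □

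### 4.3 The robust center problem

**Lemma 4.7** *In cases (a) and (b), the center problem is solvable in polynomial time.*

**Proof** It suffices to compute $\max_s[w_id^s(x,i)-f_c(y,s)]$ for all $x$, $y$ and $i\ne x$.

Let $y'$ be the gate of $y$ in the corridor from $x$ to $i$, and let $Y$ be the branch at $y'$. The edges of $Y$ do not affect $d(x,i)$, so we put them at their lower bounds. Set $t=d^-(y,y')$ and $r_0=\max_{v\in Y}w_vd^-(y,v)$, and delete $Y-y'$.

Now use as core a single block $B_h$ of the corridor that contains $y'$. Take $\Phi$ for $(c_{h-1},y',c_h)$. Let $\Lambda_1$ belong to the branch at $c_{h-1}$ with target $x$, and $\Lambda_2$ to the branch at $c_h$ with target $i$. By the replacement argument of Lemma 4.6, the required number is the maximum of

$$w_i\big(\Lambda_1(t+D,r)+P+\Lambda_2(t+Q,r)\big)-r$$

over all $(D,P,Q,r)$ with $r\ge r_0$ for which $\Phi(D,P,Q,t,r)$ and both values of $\Lambda$ are finite. Lemma 4.3 computes it. □

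### 4.4 The robust median problem

**Lemma 4.8** *In cases (a) and (b), the median problem is solvable in polynomial time.*

**Proof** Along the corridor from $x$ to $y$,

$$f_m(x,s)-f_m(y,s)=\sum_{j=1}^m\sum_{v\in V}w_v\big(d(c_{j-1},v)-d(c_j,v)\big).$$

In the $j$th inner sum, $v$ may be replaced by its gate in $B_j$. That sum therefore depends only on the edges of $B_j$, and the inner sums can be maximized separately. For each $j$, move all weights to their gates in $B_j$ and maximize the function $\Phi$ of Lemma 4.4 on $B_j$. Adding the results gives $R(x,y)$. □

### 4.5 The robust centdian problem

Let $0<\lambda<1$.

**Lemma 4.9** *If the corridor from $x$ to $y$ is shallow, then $R(x,y)$ is computable in polynomial time. Hence the centdian problem is polynomial in case (a).*

**Proof** We have

$$R(x,y)=\max_{i\in V}\ \max_{D,P,r}\ \big[\lambda(w_iP-r)+\mu\Phi^*(D,P,0,r)\big].$$

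Apply Lemma 4.6 and Corollary 4.2. □

In case (b) a corridor can contain many cycles. We round the sum in Lemma 3.4 as profits are rounded in knapsack schemes (Ibarra & Kim, 1975). The four quantities that may be far larger than the regret remain continuous variables.

**Lemma 4.10** *Given $x$, $U>0$ and $0<\varepsilon<1$, we can compute a number $z$ with $0\le z\le Z(x)$ such that $z\ge Z(x)-\varepsilon U$ whenever $Z(x)\le U$. The time is polynomial in the input size and $1/\varepsilon$.*

**Proof** Put

$$\delta=\frac{\varepsilon\mu}{4n},\qquad\kappa=\frac{\varepsilon U}{4}=\frac{n\delta U}{\mu},\qquad\eta=\frac{\delta U}{2\mu W}.$$

Let $\Theta$ consist of $0$ and the numbers $\eta(1+\delta)^k\le\Omega$, $k=0,1,\dots$. Let $\mathcal B$ consist of the multiples of $\delta U/\mu$ in $[0,U/\mu]$. Both sets have polynomial encoding length.

We enumerate $y\ne x$ and $i\in V$, and return the maximum of $0$ and all values found. If the corridor from $x$ to $y$ is a single block, we compute $R(x,y)$ by Lemma 4.9.

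Otherwise put $c=c_{m-1}$ and $W_m=\sum_{v\in V_m}w_v$. In a scenario with $d(x,c)=a$ and $d(x,y)=D$,

$$f_m(x,s)-f_m(y,s)=\sum_{v\notin V_m}w_v\beta_v+W_ma-(W-W_m)D+\sum_{v\in V_m}w_v\big(d(c,v)-d(y,v)\big).\tag{3}$$

Let $\xi=(a,D,\rho,r)$ range over the box

$$0\le a\le d^+(x,c),\quad0\le D\le\Omega,\quad-\kappa\le\rho\le W\Omega,\quad0\le r\le W\Omega+\kappa .$$

Here $\rho$ will bound $f_c(x,s)$ from below, and $r$ will bound $f_c(y,s)$ from above. Define

$$g(\xi)=\lambda(\rho-r)+\mu\Big[W_ma-(W-W_m)D+\max\sum_{v\in V_m}w_v\big(d(c,v)-d(y,v)\big)\Big].$$

The maximum is over the scenarios of $A_m$ with $d(c,y)=D-a$, with $w_vd(y,v)\le r$ on $V_m$, and with $w_i(a+d(c,i))\ge\rho$ if $i\in V_m$.

For $j<m$, $\theta,\theta'\in\Theta$ and $b\in\mathcal B$, let $L_j(\theta,\theta',b;\xi)$ be the least value of $D_j$ over the scenarios of $A_j$ satisfying

$$\theta+D_j\ge\theta',\tag{4}$$

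$$\sum_{v\in V_j}w_v\big(2\theta+D_j+d(c_{j-1},v)-d(c_j,v)\big)\ge b,\tag{5}$$

$$w_v\big(D-\theta-D_j+d(c_j,v)\big)\le r\qquad(v\in V_j),\tag{6}$$

$$w_i\big(\theta+d(c_{j-1},i)\big)\ge\rho\qquad\text{if }i\in V_j.\tag{7}$$

It is $+\infty$ if there is no such scenario. Apply Lemma 4.6 to each link, giving $c_j$ weight zero in $A_j$ when $j<m$. With Lemma 4.3, this computes $g$ and all the functions $-L_j$ as piecewise linear functions of $\xi$.

A *plan* consists of $\theta_0=0,\theta_1,\dots,\theta_{m-1}\in\Theta$ and $b_1,\dots,b_{m-1}\in\mathcal B$ with $b=\sum_jb_j\in\mathcal B$. It is *feasible at $\xi$* if

$$\sum_{j<m}L_j(\theta_{j-1},\theta_j,b_j;\xi)\le a,\tag{8}$$

and its *value* is then $g(\xi)+\mu b$.

*Step 1: no value exceeds $R(x,y)$.* On each $A_j$ with $j<m$, choose a scenario attaining $L_j$. By (4), $d(x,c_j)\ge\theta_j$. Put $\gamma_v=d(c,v)-d(c,x)$. For $v\in V_j$ with $j<m$,

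$$d(x,v)\ge\theta_{j-1}+d(c_{j-1},v),\qquad\gamma_v\le d(c_j,v)-\theta_{j-1}-D_j.\tag{9}$$

By (8), $d(x,c)\le a\le d^+(x,c)$. Apply Lemma 3.2 to $A_1\cup\dots\cup A_{m-1}$ with the vertex $c$ and the increment $a-d(x,c)$. Afterwards $d(x,c)=a$. No $d(x,v)$ has decreased and no $\gamma_v$ has increased, so (9) still holds.

On $A_m$ choose a scenario attaining $g(\xi)$. Now $d(x,y)=D$, and for $v\notin V_m$ we have $d(y,v)=D+\gamma_v$ and $\beta_v=d(x,v)-\gamma_v$. Conditions (5)–(7), (9) and the conditions on $A_m$ give

$$\sum_{v\notin V_m}w_v\beta_v\ge b,\qquad f_c(y,s)\le r,\qquad f_c(x,s)\ge\rho .$$

The claim follows from (3).

*Step 2: if $0<Z(x)\le U$, some value is at least $Z(x)-3\kappa$.* Take $(y,s)$ from Lemma 3.4, and let $i$ attain $f_c(x,s)$. The case $m=1$ is solved exactly, so let $m\ge2$.

Put $p_j=d(x,c_j)$, and let $\theta_j$ be the largest element of $\Theta$ not exceeding $\theta_{j-1}+D_j$. This rounding loses at most $\delta p_j+\eta$. Hence $0\le p_j-\theta_j\le n(\delta p_j+\eta)$.

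For $v\in V_j$ with $j<m$, put $e_v=p_{j-1}-\theta_{j-1}$. Since $\beta_v\ge2p_{j-1}$, Lemma 3.4 gives

$$\sum_{v\notin V_m}w_ve_v\le\frac{n\delta U}{2\mu}+n\eta W=\kappa .$$

With $\theta=\theta_{j-1}$, the left sides of (5), (6) and (7) are, respectively,

$$\sum_{v\in V_j}w_v(\beta_v-2e_v),\qquad w_v(d(y,v)+e_v),\qquad w_i(d(x,i)-e_i).$$

Let $b_j$ be the first of these rounded down to a multiple of $\delta U/\mu$. Then $b\in\mathcal B$ by Lemma 3.4, and $b\ge\sum_{v\notin V_m}w_v\beta_v-3\kappa$. The scenario $s$ shows that this plan is feasible at

$$\xi=\big(d(x,c),\ d(x,y),\ f_c(x,s)-\kappa,\ f_c(y,s)+\kappa\big).$$

By (3), its value is at least $Z(x)-2\lambda\kappa-3\mu\kappa\ge Z(x)-3\kappa$.

*Step 3: the best value can be found to within $\kappa$.* Subdivide the box by the common arrangement of $g$ and all the $L_j$, as in Lemma 4.3. Consider a face on which $g$ is finite. Discard the $L_j$ that are infinite there, and extend the affine expressions of the other functions to the closure $\Pi$ of the face. These expressions are exact on the face. On $\Pi$ they never overestimate $g$ and never underestimate an $L_j$. It therefore suffices to optimize with them, for every $\Pi$ and every $b\in\mathcal B$.

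Let $\psi(\xi)$ be the minimum of $\sum_jL_j-a$ over the remaining plans with total $b$. We skip $b$ if there is no such plan. The function $\psi$ is concave on $\Pi$. It is evaluated by a shortest path computation in the acyclic graph with states $(j,\theta_j,b_1+\dots+b_j)$. We must maximize the affine function $g$ subject to $\psi\le0$.

For a fixed plan, (8) is a single half-space. So some optimum is a vertex of $\Pi$ or lies on an edge of $\Pi$. This is the usual edge property of reverse convex programs (Hillestad & Jacobsen, 1980).

Test all vertices of $\Pi$. On each edge, start from an end where $g$ is largest. If that end is infeasible, concavity shows that the feasible part of the edge is empty or is a segment containing the other end. In the latter case, bisection finds a feasible point within $\kappa$ of the best value on the edge in polynomially many steps.

The total loss is at most $4\kappa=\varepsilon U$. □

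**Corollary 4.11** *In cases (a) and (b), the centdian problem has an FPTAS.*

**Proof** Let $\varepsilon\le1/4$. For each $x$, apply Lemma 4.10 starting with $U=W\Omega\ge Z(x)$. If $z\ge U/4$, then $z\le Z(x)\le(1+4\varepsilon)z$, and we stop. Otherwise $Z(x)<U/2$, so we halve $U$ and repeat.

Each function $f(x,s)-f(y,s)$ is linear on the cells cut out of the scenario box by comparisons of path lengths and of weighted path lengths. These hyperplanes have polynomial encoding length, and the maximum is attained at a vertex of a cell. Hence $Z(x)$ is zero or at least $2^{-q}$, where $q$ is a fixed polynomial in the input size. If $U$ falls below $2^{-q}$, we stop with $z=Z(x)=0$.

Return a vertex with the least $z$, together with the number $(1+4\varepsilon)z$. □

## 5 Hard networks

We reduce from the NP-complete problem PARTITION (Garey & Johnson, 1979). Given positive integers $a_1,\dots,a_m$ with even sum $2B$, it asks whether some subset has sum $B$. Write $[\tau]_+=\max\{\tau,0\}$ and $[\tau]_-=\max\{-\tau,0\}$.

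Each construction uses a large weight $H$. The notation $O(1)$ stands for a quantity whose absolute value has a bound that is independent of $H$ and of the scenario, and is computable in polynomial time. A sufficiently large $H$ can therefore be computed in polynomial time.

### 5.1 Two competing locations

**Lemma 5.1** *Let $0\le\lambda<1$. Suppose that from an instance of PARTITION we can construct in polynomial time a network in $\mathcal G$, with weights on all vertices except two vertices $x,y$, and numbers $C$ and $A\ge1$ with the following properties.*

1. *The edge $xy$ has a fixed length $K>0$, and all other edges at $x$ or $y$ have lower bound at least $2K$.*
2. *The function $\Delta(s)=\sum_{v\ne x,y}w_v(d^s(x,v)-d^s(y,v))-C$ satisfies $|\min\Delta|\le1/8$.*
3. *We have $\max\Delta\ge A-1/8$ for yes-instances and $\max\Delta\le A-7/8$ for no-instances.*

*Then finding an optimal vertex is NP-hard on $\mathcal G$, and deciding whether $Z^*=0$ is coNP-hard.*

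**Proof** For a number $\theta$, put $w_y=H$ and $w_x=H+\mu(C+\theta)/K$. For large $H$ we have $f_c(x,s)=w_yK$ and $f_c(y,s)=w_xK$. Hence

$$f(x,s)-f(y,s)=\mu(\Delta(s)-\theta).$$

Both objective values are $HK+O(1)$, while every other vertex has value at least $2HK$. So only $x$ and $y$ matter, as solutions or as competitors, and

$$Z(x)=\mu[\max\Delta-\theta]_+,\qquad Z(y)=\mu[\theta-\min\Delta]_+ .$$

For $\theta=A-1/2$ we have $Z(y)>0$, and $Z(x)=0$ exactly for no-instances.

For $\theta=A/2-1/4\ge1/4$, the number $Z(y)/\mu$ is within $1/8$ of $\theta$. The number $\max\Delta-\theta$ is at least $\theta+3/8$ for yes-instances and at most $\theta-3/8$ for no-instances. The unique optimal vertex is $y$ in the first case and $x$ in the second. □

### 5.2 Fans

**Lemma 5.2** *The hypothesis of Lemma 5.1 holds if $\mathcal G$ contains all fans.*

**Proof** Put $M=3B$ and $K=4mM$. Take the path

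$$x,\ z_0,\ v_1,u_1,z_1,\ \dots,\ v_m,u_m,z_m,$$

and a vertex $y$ adjacent to $x$ and to every $z_j$. This is a subgraph of a fan.

The edge $xy$ has length $K$, and the edges $xz_0$ and $yz_j$ have length $2K$. The edges $z_{j-1}v_j$, $v_ju_j$ and $u_jz_j$ have lengths $2M$, $M$ and $M+\tau_j$, where $\tau_j\in[-a_j,a_j]$. Give weight $1$ to $z_m$ and to each $v_j$, weight $2^{m-j}-1$ to $u_j$, and weight $0$ to the other $z_j$.

Let $S_j=\tau_1+\dots+\tau_j$, so that $|S_j|\le M$. Every route from $x$ through $y$ to another vertex has length at least $3K$. The distances are therefore as follows.

| vertex | distance from $x$ | distance from $y$ |
|---|---|---|
| $v_j$ | $2K+(4j-2)M+S_{j-1}$ | $2K+2M-[\tau_j]_-$ |
| $u_j$ | $2K+(4j-1)M+S_{j-1}$ | $2K+M+\tau_j$ |
| $z_m$ | $3K+\min\{S_m,0\}$ | $2K$ |

Choose $C$ so that $\Delta=0$ when all $\tau_j=0$. Then

$$\Delta=\min\{S_m,0\}+\sum_j[\tau_j]_-+\sum_j\big(2^{m-j}S_{j-1}-(2^{m-j}-1)\tau_j\big).$$

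The last sum vanishes, because $\sum_{j>i}2^{m-j}=2^{m-i}-1$. Thus

$$\Delta=\min\Big\{\sum_j[\tau_j]_+,\ \sum_j[\tau_j]_-\Big\}.$$

Its minimum is $0$. Its maximum is $B$ for yes-instances and at most $B-1$ otherwise. Take $A=B$. □

### 5.3 Necklaces

Put $\nu=24mB$ and $M=10\nu B$. Let $\Gamma$ be the chain $T_m$ with weight $1/\nu$ on each $v_j$ and with lengths

$$l(c_{j-1}c_j)=M,\qquad l(v_jc_j)=\frac{\nu a_j}2,\qquad l(c_{j-1}v_j)=M-\frac{\nu a_j}2+\tau_j,\quad\tau_j\in[-a_j,\nu a_j].$$

Both edges at $v_j$ are always shortest paths in $\Gamma$, and $d_\Gamma(c_{j-1},c_j)=M-[\tau_j]_-$. So the passage through triangle $j$ can be shortened only after $\tau_j$ has been lowered from $\nu a_j$ to $0$. This acts as a fixed charge. Define

$$D=d_\Gamma(c_0,c_m)=mM-\sum_j[\tau_j]_-,\qquad D^*=mM-B,$$

$$\Delta_0=\frac1\nu\sum_j\big(d_\Gamma(c_0,v_j)-d_\Gamma(c_m,v_j)\big)-C_0,\qquad\Psi=\Delta_0-2|D-D^*|,$$

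where $C_0$ is chosen so that $\Delta_0=0$ when all $\tau_j=0$.

**Lemma 5.3** *We have $-2B-1/12\le\min\Psi\le-2B$. For a yes-instance, some scenario has $D=D^*$ and $\Psi\ge B-1/12$. For a no-instance, $\Psi\le B-11/12$ in every scenario.*

**Proof** The $j$th term of the sum in $\Delta_0$ differs from its value at $\tau=0$ by

$$[\tau_j]_+-\sum_{i\le j}[\tau_i]_-+\sum_{i>j}[\tau_i]_- .$$

Hence $\Psi$ is within $2mB/\nu=1/12$ of

$$\Psi'=\frac1\nu\sum_j[\tau_j]_+-2\Big|B-\sum_j[\tau_j]_-\Big| .$$

Always $\Psi'\ge-2B$, and $\Psi=-2B$ at $\tau=0$. Given a subset with sum $B$, put $\tau_j=-a_j$ on it and $\tau_j=\nu a_j$ elsewhere. Then $D=D^*$ and $\Psi'=B$.

For a no-instance, let $\sigma\ne B$ be the sum of the $a_j$ with $\tau_j<0$. If $\sigma>B$, then $\Psi'\le2B-\sigma\le B-1$. If $\sigma<B$, then $\Psi'\le2B-\sigma-2(B-\sigma)=\sigma\le B-1$. □

**Lemma 5.4** *The hypothesis of Lemma 5.1 holds if $\mathcal G$ contains all necklaces.*

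**Proof** Put $K=mM$. Add to $\Gamma$ vertices $x,y$ and edges $xy$, $xc_0$ and $yc_m$ of lengths $K$, $2K+B$ and $2K$. This is a subgraph of $N_{m+2}$. Give $c_0$ weight $2$, $c_m$ weight $4$, and the other $c_j$ weight $0$.

Since $D\le K$, every $v\in\Gamma$ satisfies

$$d(y,v)=2K+d_\Gamma(c_m,v),\qquad d(x,v)=2K+\min\{B+d_\Gamma(c_0,v),\ K+d_\Gamma(c_m,v)\}.$$

The vertices $c_0$ and $c_m$ therefore contribute

$$2(B-D)+4\big(B+\min\{D,D^*\}\big)=6B+2D^*-2|D-D^*|$$

to the sum defining $\Delta$. The minimum in the formula for $d(x,v)$ lies between $d_\Gamma(c_0,v)$ and $d_\Gamma(c_0,v)+B$. So the $v_j$ contribute $C_0+\Delta_0$ plus an error between $0$ and $mB/\nu=1/24$.

With $C=C_0+4B+2D^*$ we obtain $0\le\Delta-\Psi-2B\le1/24$. By Lemma 5.3, we may take $A=3B$. □

### 5.4 Chains

On a necklace, the second route around the cycle penalizes deviations of $D$ from $D^*$. On a chain, the center term does this.

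**Lemma 5.5** *If $\mathcal G$ contains all chains and $0<\lambda<1$, then finding an optimal vertex is NP-hard.*

**Proof** Add to $\Gamma$ a vertex $x$ with an edge $xc_0$ of length $K=4mM/\mu$, and a vertex $z$ with an edge $c_mz$ of length $\ell\in[\ell^-,\ell^+]$. This is a subgraph of $T_{m+2}$. Put $w_x=(1+\lambda)H$ and $w_z=H$, and give all $c_j$ weight zero. With $D^-=mM-2B$, define

$$\theta=\lambda^2H(K+D^*)+\mu\Big(\frac{mK}\nu+C_0+B-\frac12\Big),$$

$$\ell^+=(1+\lambda)(K+D^*),\qquad\ell^-=K-D^--\frac{\theta+\mu mK/\nu}{\lambda H}.$$

We have $\ell^-=4mM-D^--\lambda D^*+O(1)/H$. So $0<\ell^-<K<\ell^+$ for large $H$.

For large $H$, the center term of every vertex is attained at $x$ or $z$. Thus $f(u,s)=g(u)+(\mu/\nu)\sum_jd(u,v_j)$, where $g$ is the centdian objective for the two clients $x,z$, and the second term is $O(1)$.

Put $L=d(x,z)=K+D+\ell$ and $t(u)=L-d(u,z)$. Then $t(u)\le d(u,x)$, with equality for $x$, $z$ and all $c_j$. Since $g(x)=HL$, substitution gives

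$$g(x)-g(u)\le h(t(u)),\qquad\text{where }h(t)=\lambda H\min\{\lambda t,\ L-2t\},\tag{10}$$

with equality for the same vertices. Moreover $t(c_0)=K$, $t(c_m)=K+D$ and $t(z)=L$. Every other vertex $u$ of $\Gamma$ satisfies

$$K+1\le t(u)\le K+D-\nu/2\le K+D^*-1 .$$

*The regret of $x$.* We have $h(L)<0$. By (10), every competitor other than $c_m$ therefore gives regret at most $\lambda^2H(K+D^*-1)+O(1)<\theta$. For $c_m$,

$$f(x,s)-f(c_m,s)=h(K+D)+\mu(mK/\nu+C_0+\Delta_0).$$

This is largest for $\ell=\ell^+$, and then

$$h(K+D)=\lambda^2H(K+D^*)+\lambda H\min\{\lambda(D-D^*),\ D^*-D\}.$$

If $\lambda^2H\ge2$, it follows that

$$f(x,s)-f(c_m,s)\le\theta+\mu(\Psi-B+1/2),$$

with equality when $D=D^*$ and $\ell=\ell^+$. By Lemma 5.3, $Z(x)>\theta$ for yes-instances and $Z(x)<\theta$ for no-instances.

*The regret of $c_0$.* We have

$$f(c_0,s)-f(x,s)=\lambda H\max\{-\lambda K,\ K-D-\ell\}-\mu mK/\nu .$$

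The maximum is attained at $D=D^-$ and $\ell=\ell^-$, and it equals $\theta$ by the choice of $\ell^-$. Against $u\in\Gamma$, the regret is at most

$$h(t(u))-h(K)+O(1)\le\lambda^2HmM+O(1)<\theta .$$

Against $z$ it is at most $O(1)$, because $h(L)\le h(K)$. Hence $Z(c_0)=\theta$.

*The other vertices.* If $u\ne x,c_0$, then $t(u)\ge K+1$. In the scenario with $D=D^-$ and $\ell=\ell^-$, (10) gives

$$f(u,s)-f(x,s)\ge\lambda H(2K+2-L)-O(1)=\theta+2\lambda H-O(1)>\theta .$$

The unique optimal vertex is therefore $c_0$ for yes-instances and $x$ for no-instances. □

**Proof of Theorem 2.1** Part (a) follows from Lemmas 4.7–4.9. Part (b) follows from Lemmas 4.7, 4.8 and 5.5 and Corollary 4.11. The hardness statements in (c) follow from Lemmas 5.1, 5.2 and 5.4. Finally, an $\alpha$-approximation algorithm returns $U=0$ exactly when $Z^*=0$. □

## 6 Conclusions

We classified the minmax regret vertex centdian and median problems, with known weights and interval edge lengths, on all minor-closed classes. Fans and necklaces are the obstructions for the median, and fans and chains are the obstructions for the centdian. The classes between these two boundaries include the cacti. On them the centdian is NP-hard although the center and the median are polynomial, and it admits an FPTAS.

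Three questions remain open. We have not classified the center problem in case (c). Our reductions use large numbers, so they do not exclude pseudopolynomial algorithms on classes such as series-parallel networks. Finally, the inapproximability in case (c) concerns the value of the regret, and it may be possible to find a nearly optimal vertex without estimating its regret.
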